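\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE How many regression functions can share\\[4pt] a variable bandwidth?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\textbf{Abstract}
A variable bandwidth can remove the $h^2$ bias of the Nadaraya-Watson estimator while the weights stay non-negative and sum to one, but the bandwidth depends on the regression function. We ask how many regression functions of $d$ covariates can be served by one set of bandwidth matrices. For generic smooth functions the local threshold is $d(d+1)/2$. Below it, the mean squared error can be made $O(n^{-1+\epsilon})$ near any point at which no linear combination of the functions has an extremum. Above it, no choice of shrinking bandwidth matrices improves on the classical rate $n^{-4/(d+4)}$, even if the functions and the design are known. Scalar bandwidths already fail for two generic functions. We also prove an existence theorem on arbitrary compact sets, give a closed formula for gradients of convex functions, and show that for Gaussian random polynomials on the unit ball the sharp threshold is $d^2/4$.

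\section{Introduction}

Consider an $i.i.d.$ sample $(X_1,Y_1),\dots,(X_n,Y_n)$ with covariates $X_i\in\R^d$ and responses $Y_i\in\R^m$. Write $f$ for the density of $X_1$ and $r(t)=E(Y_1|X_1=t)$, with coordinates $r_1,\dots,r_m$. For a kernel $K\ge0$ and a positive definite matrix $H$, put $K_H(u)=(\det H)^{-1/2}K(H^{-1/2}u)$. We attach a bandwidth matrix $H_i$ to each observation and estimate $r(t)$ by
\begin{equation}\label{est}
\hat r(t)=\sum_{i=1}^n w_i(t)Y_i,\qquad w_i(t)=\frac{K_{H_i}(t-X_i)}{n\hat f(t)},
\end{equation}
where $\hat f(t)=n^{-1}\sum_i K_{H_i}(t-X_i)$. The choice $H_i=h^2I$ gives the estimator of Nadaraya \cite{Nad} and Watson \cite{Wat}. Its bias has order $h^2$, and its best mean squared error has order $n^{-4/(d+4)}$.

In density estimation, Abramson \cite{Abr} found that a bandwidth proportional to $f(X_i)^{-1/2}$ removes the $h^2$ bias. This square root law, and the clipping that it needs, were developed in \cite{TS}, \cite{McK}, \cite{JMH} and \cite{GS}. Hall \cite{Hall} treated regression by using different bandwidths in the numerator and the denominator, so that the weights no longer sum to one. For $d=m=1$, Nakarmi, Sang and Ge \cite{NSG} showed that a single bandwidth suffices: a clipped version of
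\begin{equation}\label{nsg}
H_i=\frac{h^2}{f(X_i)\,|r'(X_i)|^{1/2}}
\end{equation}
gives (\ref{est}) a bias of order $h^4$ where $fr'\neq0$. They left the case $d\ge2$ open.

Weights that form a probability vector are most useful when there are several responses. If the $Y_i$ are vectors of proportions, or covariance matrices, then so is $\hat r(t)$, provided that all coordinates are smoothed with the \emph{same} weights. The classical weights do not involve $r$, so they serve any number of responses. The rule (\ref{nsg}) does involve $r$, and two monotone regression functions lead to proportional bandwidths only if one is an affine function of the other. How many regression functions can share their weights and still enjoy the bias reduction?

Put $s=d(d+1)/2$. For generic $r$ and $m<s$, we show that the only local obstruction is an extremum of some linear combination of $r_1,\dots,r_m$. Away from such points the bias can be reduced to any order. For generic $r$ and $m>s$, the classical rate cannot be improved on any ball, with or without extrema. This lower bound allows the $n$ matrices $H_i$ to be chosen one by one, with no smoothness and no bound on their eccentricity. The setting of \cite{NSG} is the borderline case $m=s=1$. We also give a sufficient condition on arbitrary compact sets, which is strong enough to locate a sharp threshold $m\sim d^2/4$ for random polynomials.

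The closest statistical ideas that we know are due to Terrell and Scott \cite{TS}, for densities, and Noh et al. \cite{Noh}, for one regression function. Both shape the kernel so that curvatures of opposite signs cancel. There the matrix depends on the point $t$, and the condition on it is algebraic. In (\ref{est}) each $H_i$ has to serve every $t$, and the condition is a system of partial differential equations with a positivity constraint. We know of no earlier study of this system.

Our local argument follows Gromov's method of inverting a differential operator by linear algebra on Taylor coefficients \cite[Section 2.3.8]{Gro}; see also De Leo \cite{DeL}. His theorem on generic operators does not apply directly, because all the coefficients of our operator are derivatives of the one map $r$. The passage from a saddle condition to a local variational property has a geometric relative in Petrunin and Stadler \cite{PS}. The global construction borrows the exponentially growing solutions of Sylvester and Uhlmann \cite{SU}. The constant $1/4$ comes from the Gaussian width of the positive semidefinite cone, as in \cite{Gor} and \cite{ALMT}.

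The general theorems are stated in Section \ref{main} and two families of examples in Section \ref{examples}. Section \ref{conclusion} lists what remains open, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, so that $\dim\Sym=s$. We write $A:B=\tr(AB)$, $u\odot v=(uv^T+vu^T)/2$ and $(\dv A)_l=\sum_k\partial_kA_{kl}$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. Smooth means $C^\infty$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$K$ is a smooth, spherically symmetric probability density supported in the unit ball, with $K(0)>0$. On an open set $\Omega\subset\R^d$, the functions $f$ and $r$ are smooth, $f>0$, and $\sigma^2(x)=E(|Y_1-r(x)|^2\,|\,X_1=x)$ lies between two positive constants. $D$ is a compact subset of $\Omega$.
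\end{assumption}

Put $\mu_2=\int u_1^2K(u)du$ and $b(t)=\sum_iw_i(t)(r(X_i)-r(t))$. We measure the risk by
\[
R_n(D)=\sup_{t\in D}\Big\{|b(t)|^2+\sum_{i=1}^nw_i^2(t)\sigma^2(X_i)\Big\},
\]
with $R_n(D)=\infty$ if $\hat f$ vanishes somewhere on $D$. This is the largest conditional mean squared error of (\ref{est}) when the $H_i$ are determined by $f$, $r$, the design, and possibly an independent pilot sample.

If $H_i=h^2\Sigma(X_i)$ for a matrix field $\Sigma$, the bias is governed by
\begin{equation}\label{beta}
\beta_\Sigma(t)=E\{\hat f(t)b(t)\}=\int K_{h^2\Sigma(x)}(t-x)(r(x)-r(t))f(x)dx .
\end{equation}
The next proposition is the matrix form of the expansions in \cite{Hall}, \cite{JMH} and \cite{GS}.

\begin{proposition}\label{expansion}
Let $q\ge4$ be even. Suppose that $I\preceq\Sigma\preceq MI$ on $\R^d$, and that $\Sigma$ and $\eta$ have continuous derivatives up to order $q$, bounded by $M$, on a fixed neighborhood of $D$. Put $\mu_\alpha(H)=\int u^\alpha K_H(u)du$. Then, uniformly in such $\Sigma,\eta$ and in $t\in D$,
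\[
\int K_{h^2\Sigma(x)}(t-x)\eta(x)dx=\sum_{|\alpha|<q,\ |\alpha|\ \mathrm{even}}\frac{h^{|\alpha|}}{\alpha!}\,\partial^\alpha\{\eta\,\mu_\alpha(\Sigma)\}(t)+O(h^q).
\]
In particular $\beta_\Sigma=\frac12\mu_2h^2L_r(f\Sigma)+O(h^4)$, where
\begin{equation}\label{L}
(L_rA)_j=A:\nabla^2r_j+2\dv A\cdot\nabla r_j,\qquad 1\le j\le m.
\end{equation}
\end{proposition}

A \emph{bandwidth law} for $r$ on $D$ is a smooth field $A$ of positive definite matrices with $L_rA=0$ near $D$. We call the law \emph{complete} if, in addition, $L_rB=g$ has a smooth $\Sym$-valued solution near $D$ for every $g$ that is smooth near $D$. Neither notion involves $f$. The rule (\ref{nsg}) corresponds to the law $A=|r'|^{-1/2}$.

\begin{theorem}\label{upper}
Suppose that $r$ has a bandwidth law on $D$. Let $q=4$ or, if the law is complete, let $q\ge4$ be any even integer. Put $h=n^{-1/(2q+d)}$.

(i) (Ideal estimator.) There are non-random smooth fields $\Sigma_h$, with $I\preceq\Sigma_h\preceq MI$ for a constant $M$, such that $\sup_D|\beta_{\Sigma_h}|=O(h^q)$. With $H_i=h^2\Sigma_h(X_i)$,
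\[
R_n(D)=O\big(n^{-2q/(2q+d)}\big)\quad a.s.
\]

(ii) (True estimator.) From an independent sample of size $n$, and without knowledge of $f$ or $r$, one can construct a field $\hat\Sigma$ such that $H_i=h^2\hat\Sigma(X_i)$ gives $R_n(D)=O_P(n^{-2q/(2q+d)})$.
\end{theorem}

Call a point $t_0\in\Omega$ \emph{extremal} if, for some $\lambda\in\R^m$, the function $\lambda\cdot r$ has zero gradient and positive definite Hessian at $t_0$. When we say that a statement holds for $r$ \emph{generic at $t_0$}, we mean the following. There is a nonzero polynomial in finitely many partial derivatives of $r$ such that the statement holds whenever this polynomial does not vanish at $t_0$. The polynomial depends only on $d$, $m$ and, in Theorem \ref{lower}, on $V$.

\begin{theorem}\label{local}
Let $r$ be generic at $t_0$, and suppose that $t_0$ is not extremal.

(i) If $m<s$, then $r$ has a complete bandwidth law on some ball centered at $t_0$.

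(ii) If $m=s$ and $r$ is real analytic, then $r$ has a bandwidth law on some ball centered at $t_0$.
\end{theorem}

\begin{theorem}\label{lower}
Let $V$ be a linear subspace of $\Sym$ that contains $I$. Suppose that either

(a) $t_0$ is extremal, or

(b) $m>\dim V$ and $r$ is generic at $t_0$.

\noindent Let $D$ be a closed ball centered at $t_0$ and let $\delta>0$. There is $c>0$ such that almost surely, for all large $n$,
\[
R_n(D)\ge c\,n^{-4/(d+4)}
\]
simultaneously for all positive definite $H_1,\dots,H_n\in V$ with $\|H_i\|\le n^{-\delta}$.
\end{theorem}

\begin{remark}
With $V=\Sym$, these theorems place the threshold at $s$. With smaller $V$, Theorem \ref{lower} shows that diagonal matrices cannot serve $d+1$ generic responses, and that scalar bandwidths cannot serve two, in any dimension.
\end{remark}

\begin{remark}
Case (b) is not a consequence of case (a), even for $V=\Sym$. Let $d\ge2$ and $s<m<s+d$. Take $r_j=x_j$ for $j\le d$, and let the other $r_j$ be linearly independent harmonic quadratic forms. For all maps close to this one, the origin is not extremal, and $L_rA(t)=0$ can be arranged with $A(t)\succ0$ at any one nearby point $t$. For generic maps it cannot be arranged at all points of a ball at once.
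\end{remark}

The last theorem of this section is global and needs no genericity. It also allows critical points.

\begin{theorem}\label{global}
Suppose that $\nabla^2(\lambda\cdot r)(x)$ has at least three positive eigenvalues for every $x\in D$ and every $\lambda\neq0$. Then $r$ has a complete bandwidth law $A$ on $D$, and one can take $\dv A=0$.
\end{theorem}

\begin{remark}
When $\dv A=0$, Proposition \ref{expansion} shows that with $\Sigma=A/f$ the probability density $\hat f$ also has bias $O(h^4)$. The numerator and the denominator are then corrected separately, as in \cite{Hall}, and by the same bandwidths, as in \cite{NSG}.
\end{remark}

\section{Examples}\label{examples}

The rule (\ref{nsg}) applies to monotone functions. It has a closed form extension to their usual multivariate analogue.

\begin{proposition}\label{gradient}
Let $m=d$ and $r=\nabla\Phi$, where $\nabla^2\Phi$ is positive definite on $D$. Then
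\[
A=(\det\nabla^2\Phi)^{1/2}\,(\nabla^2\Phi)^{-1}
\]
is a bandwidth law for $r$ on $D$.
\end{proposition}

If $Y$ follows a natural exponential family with parameter $x$, this law is the Jeffreys density times the inverse Fisher information. For instance, take the multinomial logit model $r_j(x)=e^{x_j}r_0(x)$ with $r_0(x)=(1+\sum_le^{x_l})^{-1}$. Then all $d+1$ class probabilities have bias $O(h^4)$ under
\[
\Sigma=\frac{\sqrt{r_0r_1\cdots r_d}}{f}\Big\{\mathrm{diag}\Big(\frac1{r_1},\dots,\frac1{r_d}\Big)+\frac{\mathbf 1\mathbf 1^T}{r_0}\Big\}.
\]

For unrelated random responses, extremal points appear before $m$ reaches $s$. They do so at about $s/2$, and no other obstruction appears earlier.

\begin{theorem}\label{random}
Fix an integer $\ell\ge2$ and $0<\epsilon<1/4$. Let $D$ be the closed unit ball of $\R^d$ and
\[
r_j(x)=\sum_{k=0}^{\ell}\ \sum_{i_1,\dots,i_k=1}^d g_{j;i_1\dots i_k}\,x_{i_1}\cdots x_{i_k},\qquad 1\le j\le m,
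\]
with independent standard normal coefficients. The following statements hold with probability tending to one as $d\to\infty$.

(i) If $m\le(1/4-\epsilon)d^2$, then $r$ has a complete bandwidth law on $D$.

(ii) If $m\ge(1/4+\epsilon)d^2$, then the origin is extremal.
\end{theorem}

Once such an $r$ is drawn and $n\to\infty$, Theorems \ref{upper} and \ref{lower} apply. The risk on the whole ball can be made $O(n^{-\gamma})$ for every $\gamma<1$ in case (i), while its best order is $n^{-4/(d+4)}$ in case (ii).

\section{Conclusion}\label{conclusion}

Variable bandwidth matrices can reduce the bias of many responses at once, and the number grows quadratically with the number of covariates. The threshold is $d(d+1)/2$ locally and generically, and it is asymptotic to $d^2/4$ for random polynomials on a ball.

We have not settled the borderline case $m=s$ for smooth maps that are not analytic. The lower bound does not cover bandwidths computed from the same responses that are being averaged. Finally, the results concern rates only. The law in Theorem \ref{global} may vary over many orders of magnitude, and the pilot construction in Theorem \ref{upper} is not offered as an efficient algorithm.

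\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We often use the following consequence of the separation theorem.
\begin{quote}
(S) If a subspace of $\Sym$ contains no nonzero positive semidefinite matrix, then its orthogonal complement contains a positive definite matrix.
\end{quote}

\begin{proof}[Proof of Proposition \ref{expansion}]
Put $F(x,u)=\eta(x)K_{\Sigma(x)}(u)$, which vanishes for $|u|>\sqrt M$. The integral equals $\int F(t-hu,u)du$. Taylor expansion in the first argument turns this into
\[
\sum_{|\alpha|<q}\frac{(-h)^{|\alpha|}}{\alpha!}\,\partial_t^\alpha\int u^\alpha F(t,u)du+O(h^q).
\]
The odd moments vanish, and $\int uu^TK_H(u)du=\mu_2H$. For the last assertion take $\eta(x)=f(x)(r_j(x)-r_j(t))$, which vanishes at $x=t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\textbf{Step 1}. Let $\Sigma$ be non-random and measurable, $I\preceq\Sigma\preceq MI$, and $H_i=h^2\Sigma(X_i)$. We claim that for $n\ge n_0$, with probability at least $1-n^{-2}$,
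\begin{equation}\label{riskbound}
R_n(D)\le C\Big\{\sup_D|\beta_\Sigma|^2+\frac1{nh^d}\Big\},
\end{equation}
where $C$ and $n_0$ depend on $\Sigma$ only through $M$.

The summands of $\hat f(t)$ and $\hat f(t)b(t)$ vanish unless $|X_i-t|\le\sqrt Mh$. They are bounded by $Ch^{-d}$ and $Ch^{1-d}$ respectively, and their variances by $Ch^{-d}$ and $Ch^{2-d}$. They are Lipschitz in $t$ with constant $Ch^{-d-1}$. Bernstein's inequality on a grid of polynomial size gives, with the stated probability,
\[
\sup_D|\hat f-E\hat f|\le C\sqrt{\frac{\log n}{nh^d}},\qquad
\sup_D|\hat fb-\beta_\Sigma|\le Ch\sqrt{\frac{\log n}{nh^d}}.
\]
Since $K(0)>0$, we have $E\hat f\ge c$ on $D$. Hence $\hat f\ge c/2$ and $\sum_iw_i^2\le\max_iw_i\le C/(nh^d)$. As $h^2\log n\to0$, (\ref{riskbound}) follows.

\textbf{Step 2}. Multiply the law by a constant to get a law $A_0$ with $A_0/f\succeq2I$ near $D$. Near $D$ put
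\[
\Sigma_h=\frac1f\sum_{l=0}^{q/2-2}h^{2l}A_l ,
\]
and join this field to $I$ by a fixed smooth cutoff. The functions $\mu_\alpha$ are smooth, so Proposition \ref{expansion} gives
\[
\beta_{\Sigma_h}=\sum_{l=0}^{q/2-2}h^{2l+2}\Big(\frac{\mu_2}2L_rA_l+g_l\Big)+O(h^q).
\]
Here $g_0=0$, and $g_l$ is a smooth function determined by $f$, $r$ and $A_0,\dots,A_{l-1}$. The term $l=0$ vanishes. If $q>4$, completeness lets us choose $A_1,A_2,\dots$ in turn so that the other terms vanish. For small $h$ we have $I\preceq\Sigma_h\preceq MI$. Now (i) follows from (\ref{riskbound}) and the Borel-Cantelli lemma.

\textbf{Step 3}. Let $D'\subset\Omega$ be a compact neighborhood of $D$. From the pilot sample, estimate $f$ and $fr$ with a smooth compactly supported kernel of order $k$ and bandwidth $\tau$. On $D'$ the bias is $O(\tau^k)$. By Fourier inversion of the kernel, the supremum of the centered error has expectation $O(n^{-1/2}\tau^{-d})$. Since $q/(2q+d)<1/2$, a small negative power $\tau$ of $n$ and a large $k$ give estimators with
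\begin{equation}\label{pilot}
\sup_{D'}\big(|\tilde f-f|+|\tilde r-r|\big)=O_P(h^q).
\end{equation}
Define $\tilde\beta_\Sigma$ by (\ref{beta}) with $\tilde f,\tilde r$ in place of $f,r$, integrating over $D'$. By (\ref{pilot}), for each $M$ we have $\sup_D|\tilde\beta_\Sigma-\beta_\Sigma|=O_P(h^q)$ uniformly over $I\preceq\Sigma\preceq MI$.

Among the continuous fields $\Sigma\succeq I$ that equal $I$ outside a compact set, fix a sequence that is dense in the uniform norm. Let $\hat\Sigma$ be its first member that comes within $1$ of the infimum of
\[
\sup_x\|\Sigma(x)\|+h^{-q}\sup_D|\tilde\beta_\Sigma| .
\]
This criterion is continuous in $\Sigma$, and it is $O_P(1)$ at $\Sigma_h$. Therefore $\sup_x\|\hat\Sigma(x)\|=O_P(1)$ and $\sup_D|\beta_{\hat\Sigma}|=O_P(h^q)$. Applying (\ref{riskbound}) conditionally on the pilot sample proves (ii).
\end{proof}

Theorems \ref{local} and \ref{lower} rest on three lemmas. For $\psi:\R^d\to\R^m$ define
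\[
T_r\psi=\sum_{j=1}^m\big(\psi_j\nabla^2r_j+2\nabla\psi_j\odot\nabla r_j\big).
\]
Integration by parts shows that the formal adjoint of $L_r$ is $L_r^*=-T_r$.

\begin{lemma}\label{alt}
Let $\mathcal L_r$ be either $T_r$ or the restriction of $L_r$ to $V$-valued fields. For each $k\ge0$, one of the following holds.

(A) There are a nonzero polynomial $\Delta$ in the derivatives of $r$ and a differential operator $M_r$ of order at most $k$, with coefficients polynomial in these derivatives and in $1/\Delta$, such that $M_r\mathcal L_r=\mathrm{id}$ wherever $\Delta\ne0$.

(B) For $r$ generic at $0$ there is a polynomial $u$ of degree at most $k+1$, with $u(0)\neq0$, that has the following property. For every smooth $\rho:\R^d\to\R^m$ there is a polynomial $\dot u$ of degree at most $k+1$ such that
\begin{equation}\label{pert}
\mathcal L_\rho u+\mathcal L_r\dot u=O(|x|^{k+1}).
\end{equation}
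\end{lemma}

\begin{proof}
At a given point, let $z$ list the derivatives of $r$ up to order $k+2$, and let $\mathbf u$ list those of $u$ up to order $k+1$. The derivatives of $\mathcal L_ru$ up to order $k$ are $\mathbf L(z)\mathbf u$, where the matrix $\mathbf L(z)$ is linear in $z$ and does not depend on the point. Work over the field of rational functions of $z$. If every coordinate of the value of $u$, regarded as a linear form in $\mathbf u$, lies in the row space of $\mathbf L(z)$, we get (A).

Otherwise $\mathbf L(z)\mathbf u(z)=0$ for a vector $\mathbf u(z)$ whose part of order zero is not identically zero. After clearing denominators, $\mathbf u(z)$ is polynomial in $z$. Differentiate the identity in the direction $z'$ that lists the derivatives of $\rho$ at $0$. This gives $\mathbf L(z')\mathbf u(z)+\mathbf L(z)\dot{\mathbf u}=0$, which is (\ref{pert}).
\end{proof}

\begin{lemma}\label{over}
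If $m>\dim V$, then (A) holds for $L_r$ on $V$-valued fields, for some $k$.
\end{lemma}

\begin{proof}
Suppose that (B) holds. If $\rho_j$ is a homogeneous polynomial of degree $l+2$, then
\[
(L_\rho u)_j=u(0):\nabla^2\rho_j+O(|x|^{l+1}).
\]
The first term can be any homogeneous polynomial of degree $l$. Indeed, in the inner product $\langle a,a'\rangle=(a(\partial)a')(0)$, the adjoint of $u(0):\nabla^2$ is multiplication by $x^Tu(0)x$, which is injective. By induction on the degree, the Taylor polynomial of degree $k$ of $L_\rho u$ is therefore arbitrary. Counting dimensions in (\ref{pert}) gives
\[
m\binom{k+d}{d}\le\dim V\binom{k+1+d}{d},
\]
which is false for large $k$.
\end{proof}

For $m\ge d$, let $J$ be the Jacobian matrix of $(r_1,\dots,r_d)$. Where $\det J\ne0$, put
\[
\Gamma_l=\sum_{j\le d}(J^{-1})_{lj}\nabla^2r_j,\qquad N_j=\nabla^2r_j-\sum_{l\le d}(\partial_lr_j)\Gamma_l .
\]
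Then $N_j=0$ for $j\le d$, and
$(L_rA)_j=N_j:A+2\sum_l\partial_lr_j\{(\dv A)_l+\frac12\Gamma_l:A\}$. Hence $L_rA=0$ is equivalent to
\begin{equation}\label{split}
(\dv A)_l=-\tfrac12\Gamma_l:A\quad(l\le d),\qquad N_j:A=0\quad(d<j\le m).
\end{equation}

\begin{lemma}\label{under}
If $d\le m<s$, then (A) holds for $T_r$, for some $k$.
\end{lemma}

\begin{proof}
\textbf{Step 1}. We construct an operator $P$, from scalar functions to matrix fields, with $L_rP=0$. Since $m<s$, there are orthonormal matrices $Z_0,\dots,Z_{m-d}\in\Sym$ with zero first row. Let $W$ be the span of these matrices and of $e_1\odot e_l$, $l\le d$. Then $\dim W=m+1$.

Let $\mathbb F$ be the field of rational functions in the symbols $\partial^\alpha r_j$, on which $\partial_1,\dots,\partial_d$ act by the chain rule. Every differential operator over $\mathbb F$ can be written uniquely with its coefficients on the right. The operators
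\[
Pv=\sum_{|\alpha|\le p}\partial^\alpha(P_\alpha v),\qquad P_\alpha\in W\otimes\mathbb F,
\]
thus form a vector space of dimension $(m+1)\binom{p+d}d$, with $\mathbb F$ acting by composition on the right. The map $P\mapsto L_rP$ is linear for this structure, and its values lie in a space of dimension $m\binom{p+1+d}d$. For large $p$ there is therefore $P\neq0$ with $L_rP=0$. From now on $p$ is the exact order of $P$, and $a(\xi)=\sum_{|\alpha|=p}P_\alpha\xi^\alpha\ne0$.

\textbf{Step 2}. We show that
\[
\gamma(\xi):=\sum_{l\le d}\xi_l\,\Gamma_l:a(\xi)
\]
is a nonzero element of $\mathbb F[\xi]$. The terms of highest order in (\ref{split}), with $A=Pv$, give $a(\xi)\xi=0$ and $N_j:a(\xi)=0$ for $j>d$. If also $\gamma=0$, then $a(\xi)$ is a nonzero solution of $m+1$ linear equations on $W$, so their determinant vanishes identically. Now specialize to $\xi=e_1$ and
\[
J=I,\qquad\nabla^2r_1=Z_0,\qquad \nabla r_j=0,\quad\nabla^2r_j=Z_{j-d}\quad(j>d).
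\]
The equations become $ae_1=0$ and $Z_i:a=0$ for $0\le i\le m-d$. These force $a=0$ in $W$, so the determinant is not identically zero. Hence $\gamma\ne0$.

\textbf{Step 3}. Take $k=2p+2$ and suppose that (B) holds for $T_r$. Choose a polynomial map $r$ such that (B) applies and, at $x=0$, $\det J\ne0$, the coefficients of $P$ are defined, and $\gamma$ is a nonzero polynomial in $\xi$. This only requires finitely many nonzero polynomials in the derivatives of $r$ at $0$ not to vanish. Near $0$, $P$ is now an operator with smooth coefficients, and $L_rP=0$ gives $P^*T_r=0$.

Let $\psi$ be the polynomial $u$ of (B), and define $\mathcal E\rho=P^*(T_\rho\psi)$. This is a differential operator in $\rho$ of order at most $p+2$. Applying $P^*$ to (\ref{pert}) gives
\[
\mathcal E\rho=O(|x|^{p+3})\quad\text{for every smooth }\rho .
\]
Testing on monomials of increasing degree shows that every coefficient of $\mathcal E$ is $O(|x|^{p+3})$. The coefficients of $\mathcal E^*$ involve at most $p+2$ derivatives of those of $\mathcal E$, so they all vanish at $0$.

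On the other hand, we can compute $\mathcal E^*$. With $A=Pv$,
\begin{align*}
(\mathcal E^*v)_j&=\dv\dv(\psi_jA)-2\dv(A\nabla\psi_j)\\
&=\psi_j\dv\dv A-\nabla^2\psi_j:A\\
&=-\tfrac12\psi_j\sum_l\partial_l(\Gamma_l:Pv)-\nabla^2\psi_j:Pv,
\end{align*}
where the last line uses (\ref{split}). The part of order $p+1$ has symbol $-\frac12\psi_j\gamma(\xi)$. Since $\psi(0)\ne0$, this symbol is nonzero at $x=0$ for some $j$. This contradiction proves (A).
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
In Steps 1 to 3 we assume $d\le m\le s$, and we include $\det J(t_0)\neq0$ among the genericity conditions.

\textbf{Step 1}. We choose $A(t_0)$. Consider the set of values of $(\nabla r_j(t_0),\nabla^2r_j(t_0))_{j\le m}$ for which $t_0$ is not extremal, but some $\lambda\cdot r$ with $\lambda\ne0$ has zero gradient and positive semidefinite Hessian at $t_0$. This set is semialgebraic by the Tarski-Seidenberg theorem. It has empty interior, because adding $\epsilon|x-t_0|^2\lambda$ to $r$ makes $t_0$ extremal. It is therefore contained in the zero set of a nonzero polynomial, and a generic $r$ avoids it.

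Given $(\lambda_j)_{j>d}\ne0$, choose $\lambda_1,\dots,\lambda_d$ so that $\nabla(\lambda\cdot r)(t_0)=0$. Then $\sum_{j>d}\lambda_jN_j(t_0)=\nabla^2(\lambda\cdot r)(t_0)$, and this matrix is not positive semidefinite. By (S) there is $A_0\succ0$ with $N_j(t_0):A_0=0$ for all $j$.

\textbf{Step 2}. We solve (\ref{split}) in power series. The map $A\mapsto(Ae_1,(N_j:A)_{j>d})$ from $\Sym$ to $\R^m$ is onto when the $N_j$, $j>d$, are linearly independent and have zero first row. Such $N_j$ exist because $m\le s$. So for generic $r$ the map is onto at $t_0$, and hence near $t_0$.

The spaces $E_x=\{A:N_j(x):A=0,\ j>d\}$ therefore form a smooth bundle near $t_0$, and there are linear maps $U(x):\R^d\to E_x$, smooth in $x$, with $(U(x)v)e_1=v$. Let $A_*(x)$ be the orthogonal projection of $A_0$ onto $E_x$. For $A=A_*+Uv$, the system (\ref{split}) takes the form
\[
\partial_1v=\sum_{l\ge2}C_l(x)\partial_lv+C_0(x)v+g(x).
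\]
Prescribe $v=0$ on the hyperplane through $t_0$ orthogonal to $e_1$. The equation then determines a formal power series solution at $t_0$ recursively, with $A(t_0)=A_0$. If $r$ is analytic, all the coefficients can be taken analytic, and the series converges by the Cauchy-Kovalevskaya theorem. Since $A\succ0$ near $t_0$, this proves (ii).

\textbf{Step 3}. Let $m<s$. Taking adjoints in Lemma \ref{under} gives, for generic $r$, a differential operator $Q=-M_r^*$ of order at most $k$ with $L_rQ=\mathrm{id}$ near $t_0$. Truncating the series for $v$ gives a smooth field $B$ with $B(t_0)=A_0$ and $L_rB=O(|x-t_0|^{k+1})$. Put $A=B-QL_rB$. Then $L_rA=0$ and $A(t_0)=A_0$, so $A$ is a law on a small ball. It is complete because $L_rQ=\mathrm{id}$.

\textbf{Step 4}. Let $m<d$, so that $d<s$. Regard the genericity polynomial for $d$ responses as a polynomial in the derivatives of $r_{m+1},\dots,r_d$, and choose one of its nonzero coefficients. If that coefficient does not vanish at $t_0$, we can append polynomials $r_{m+1},\dots,r_d$ so that the extended map is generic at $t_0$. Since its Jacobian is invertible, $t_0$ is not extremal for it. Its complete law is also a complete law for $r$.
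\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $h=n^{-1/(d+4)}$, so that $nh^d=h^{-4}$, and write $R=R_n(D)$. We may assume $R\le h^4$. Fix $C_1>0$. By Bernstein's inequality on a grid and the Borel-Cantelli lemma, almost surely for large $n$, every ball of radius $C_1h$ centered in $D$ contains at most $Cnh^d$ design points. By the Cauchy-Schwarz inequality, whatever the $H_i$ are,
\begin{equation}\label{near}
\sum_{i:\,|X_i-t|\le C_1h}w_i(t)\le C\sqrt{nh^dR}=C\sqrt{R/h^4},\qquad t\in D.
\end{equation}
It is enough to show that, for a suitable constant $C_1$, the left side is at least $c$ at some $t\in D$.

In case (a) there is a unit vector $\lambda$ with $\lambda\cdot(r(x)-r(t_0))\ge c|x-t_0|^2$ near $t_0$. Only points within $n^{-\delta/2}$ of $t_0$ have positive weight at $t_0$. Hence
\[
c\sum_iw_i(t_0)|X_i-t_0|^2\le|b(t_0)|\le h^2 .
\]
By Markov's inequality, the left side of (\ref{near}) is at least $1/2$ at $t_0$ when $C_1$ is large. We treat case (b) in three steps.

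\textbf{Step 1}. We construct a test function for the bias. Take $M_r$, $\Delta$ and $k$ from Lemma \ref{over}. Shrinking $D$ only decreases $R$, so we may assume that $\Delta\ne0$ on $D$. Let $a$ be the radius of $D$, and put
\[
\chi(x)=(1-|x-t_0|^2/a^2)_+,\qquad\psi=M_r^*(\chi^\nu I),
\]
where $\kappa=k+4$ and $\nu\ge\kappa+2\kappa/\delta$ is an integer. The function $\psi$ is $C^4$ and vanishes outside $D$. Its derivatives up to order four are bounded by $C\chi^{\nu-\kappa}$. The adjoint of the identity $M_rL_r=\mathrm{id}$ on $V$-valued fields gives
\begin{equation}\label{dual}
-T_r\psi:H=\chi^\nu\tr H\qquad\text{for all }H\in V.
\end{equation}

\textbf{Step 2}. For positive definite $H\in V$ with $\tau^2:=\|H\|\le n^{-\delta}$, let
\[
G(x,H)=\int K_H(t-x)\,\psi(t)\cdot(r(x)-r(t))\,dt .
\]
The function $t\mapsto\psi(t)\cdot(r(x)-r(t))$ vanishes at $t=x$, and its Hessian there is $-T_r\psi(x)$. By Taylor expansion, the symmetry of $K$ and (\ref{dual}),
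\[
\Big|G(x,H)-\frac{\mu_2}2\chi(x)^\nu\tr H\Big|\le C\tau^4(\chi(x)+\tau)^{\nu-\kappa}.
\]
This holds for all $x$, since both terms on the left vanish if $x$ is farther than $\tau$ from $D$.

Put $\epsilon=n^{-\delta/(2\kappa)}$, so that $\tau\le\epsilon^\kappa\le\epsilon$. If $\chi(x)\ge\epsilon$, the right side is at most $C\tau^4\epsilon^{-\kappa}\chi(x)^\nu\le C\epsilon^\kappa\chi(x)^\nu\tr H$. If $\chi(x)<\epsilon$, it is at most $C\epsilon^{\nu-\kappa}\le C/n$. So for large $n$, uniformly in $x$ and $H$,
\[
G(x,H)\ge\frac{\mu_2}4\chi(x)^\nu\tr H-\frac Cn .
\]
On the other hand, since $\int\hat f=1$,
\[
\frac1n\sum_iG(X_i,H_i)=\int_D\hat f(t)\,\psi(t)\cdot b(t)\,dt\le C\sqrt R\le Ch^2 .
\]
The last two displays give
\begin{equation}\label{small}
\frac1n\sum_i\chi(X_i)^\nu\tr H_i\le Ch^2 .
\end{equation}

\textbf{Step 3}. There is $c_0>0$ such that almost surely, for large $n$, at least $2c_0n$ design points lie within $a/2$ of $t_0$. At these points $\chi\ge3/4$. By (\ref{small}), for a large constant $C_1$, at least $c_0n$ of them have $\|H_i\|\le C_1^2h^2$. Let $\mathcal I$ be the set of their indices. For $i\in\mathcal I$ the density $K_{H_i}(\cdot-X_i)$ is supported within $C_1h$ of $X_i$, and so inside $D$. Therefore
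\[
c_0\le\frac{|\mathcal I|}n=\int_D\hat f(t)\sum_{i\in\mathcal I}w_i(t)\,dt\le\sup_{t\in D}\sum_{i:\,|X_i-t|\le C_1h}w_i(t).
\]
Together with (\ref{near}) this gives $R\ge ch^4$. The almost sure events that we used concern only the design, so the bound holds for all admissible $H_1,\dots,H_n$ at once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
By compactness, the hypothesis holds on a bounded open neighborhood $U$ of $D$. Let $\mathcal N_x$ be the span of the Hessians $\nabla^2r_j(x)$. These are linearly independent, so $E_x=\mathcal N_x^\perp$ is a smooth bundle over $U$. Every section $A$ of $E$ with $\dv A=0$ satisfies $L_rA=0$.

Choose $x_0\notin\bar U$, and put $\xi(x)=x-x_0$ and $\phi=|\xi|^2/2$. For $\epsilon>0$ define
\[
\mathcal D_\epsilon B=B\xi+\epsilon\dv B=\epsilon e^{-\phi/\epsilon}\dv(e^{\phi/\epsilon}B).
\]
We look for a positive definite section $B$ of $E$ with $\mathcal D_\epsilon B=0$ near $D$.

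\textbf{Step 1}. For $\zeta\in\C^d\setminus\{0\}$, the map $B\mapsto B\zeta$ from $E_x\otimes\C$ to $\C^d$ is onto. Otherwise there is $v\in\C^d\setminus\{0\}$ with $v^TB\zeta=0$ for all $B\in E_x$. The real and imaginary parts of $v\odot\zeta$ then lie in $\mathcal N_x$, and at least one of them is nonzero. As quadratic forms, both vanish on $\{y\in\R^d:\zeta^Ty=0\}$, which has codimension at most two. They thus have at most two positive eigenvalues, contrary to the hypothesis.

Let $Q(x,\zeta)$ be the right inverse of least norm. It is smooth in $(x,\zeta)$, positively homogeneous of degree $-1$ in $\zeta$, and real for real $\zeta$.

\textbf{Step 2}. We find an approximate solution. Every nonzero form in $\mathcal N_x$ takes both signs on the hyperplane $\xi(x)^\perp$. By (S) on this hyperplane, there is an element of $E_x$ that annihilates $\xi(x)$ and is positive definite on $\xi(x)^\perp$. The spaces $\{B\in E_x:B\xi(x)=0\}$ form a smooth bundle by Step 1, and the positivity condition is open and convex. A partition of unity therefore gives a smooth section $B_0$ with these properties on $U$.

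Define $B_{l+1}=-Q(x,\xi)\dv B_l$ and $B^\epsilon=\sum_{l=0}^{d+1}\epsilon^lB_l$. Since $B_{l+1}\xi=-\dv B_l$,
\begin{equation}\label{wkb}
\mathcal D_\epsilon B^\epsilon=\epsilon^{d+2}\dv B_{d+1}.
\end{equation}
Also $0=\dv(B_0\xi)=\xi\cdot\dv B_0+\tr B_0$, so $\xi^TB_1\xi=\tr B_0>0$. With respect to $\R^d=\xi^\perp\oplus\R\xi$, uniformly on $D$,
\[
B^\epsilon=\begin{pmatrix}B_0|_{\xi^\perp}+O(\epsilon)&O(\epsilon)\\ O(\epsilon)&\epsilon|\xi|^{-2}\tr B_0+O(\epsilon^2)\end{pmatrix}.
\]
Taking the Schur complement shows that $B^\epsilon\succeq c\epsilon I$ on $D$ for small $\epsilon$.

\textbf{Step 3}. We construct a right inverse of $\mathcal D_\epsilon$. Let $\chi\in C_c^\infty(U)$ equal $1$ near $D$, and put $a(x,\eta)=\chi(x)Q(x,\xi(x)+i\eta)$. Since $|\xi|\ge c$ on $U$, we have $|\partial_x^\alpha a|\le C_\alpha(1+|\eta|)^{-1}$. For $u:\R^d\to\C^d$ with Fourier transform $\hat u$, define
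\[
\mathcal Gu(x)=(2\pi)^{-d}\int e^{ix\cdot\eta}a(x,\epsilon\eta)\hat u(\eta)d\eta .
\]
Define $\mathcal S$ in the same way, with $\dv_xa$ in place of $a$. Then $\mathcal Gu(x)\in E_x\otimes\C$, and differentiation under the integral gives
\[
\mathcal D_\epsilon\mathcal Gu=\chi u+\epsilon\mathcal Su .
\]

Let $\|u\|_k$ be the $L^2$ norm of $(1+|\epsilon\eta|)^k\hat u(\eta)$. For $k\ge0$, uniformly in $\epsilon\le1$,
\begin{equation}\label{sob}
\|\mathcal Gu\|_{k+1}+\|\mathcal Su\|_{k+1}\le C_k\|u\|_k .
\end{equation}
To see this, write $a(x,\eta)=\int e^{ix\cdot\theta}\tilde a(\theta,\eta)d\theta$, where $|\tilde a|\le C_\nu(1+|\theta|)^{-\nu}(1+|\eta|)^{-1}$ for every $\nu$. Multiplication by $e^{ix\cdot\theta}$ increases $\|\cdot\|_{k+1}$ by a factor of at most $(1+|\theta|)^{k+1}$. Integration over $\theta$ gives the bound for $\mathcal G$, and the same argument applies to $\mathcal S$.

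For small $\epsilon$, the operator $\mathrm{id}+\epsilon\mathcal S$ thus has an inverse of norm at most $2$ for $\|\cdot\|_d$. Given a real $g\in C_c^\infty$, put $u=(\mathrm{id}+\epsilon\mathcal S)^{-1}g$ and $B_g=\mathrm{Re}\,\mathcal Gu$. The identity $u=g-\epsilon\mathcal Su$ and (\ref{sob}) show that $u$ lies in every Sobolev space. So $B_g$ is a smooth section of $E$, and
\begin{equation}\label{solve}
\mathcal D_\epsilon B_g=g\ \text{ near }D,\qquad\sup|B_g|\le C\epsilon^{-d/2}\|\mathcal Gu\|_d\le C_g\,\epsilon^{-d/2}.
\end{equation}
The first inequality follows from Fourier inversion and the Cauchy-Schwarz inequality.

\textbf{Step 4}. Take $g=\chi\dv B_{d+1}$ and
\[
A=e^{\phi/\epsilon}\big(B^\epsilon-\epsilon^{d+2}B_g\big).
\]
By (\ref{wkb}) and (\ref{solve}), $\dv A=0$ near $D$. The correction $\epsilon^{d+2}B_g$ is $o(\epsilon)$, so $A$ is positive definite near $D$ for a small fixed $\epsilon$. Hence $A$ is a law.

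To prove completeness, let $g_1,\dots,g_m$ be smooth near $D$. The Hessians are independent, so there is a smooth field $F_1$ with $F_1:\nabla^2r_j=g_j$ for all $j$. By (\ref{solve}), there is a section $F_2$ of $E$ with $\dv F_2=-\dv F_1$ near $D$. Then $L_r(F_1+F_2)=(g_1,\dots,g_m)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gradient}]
Put $G=\nabla^2\Phi$ and $\omega=(\det G)^{1/2}$. Then $A\nabla r_j=\omega e_j$ and $\nabla^2r_j=\partial_jG$. By Jacobi's formula for the derivative of a determinant,
\[
(L_rA)_j=2\dv(A\nabla r_j)-A:\nabla^2r_j=2\partial_j\omega-\omega\tr(G^{-1}\partial_jG)=0 .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
For a compact subset $T$ of a Euclidean unit sphere, let $\omega(T)=E\max_{v\in T}g\cdot v$, where $g$ is standard normal. Let $T_1,T_2$ be two such sets and let $\mathbf G$ be a matrix of independent standard normal entries. Gordon's inequality \cite{Gor} states that $\min_{u\in T_1}\max_{v\in T_2}v\cdot\mathbf Gu$ has expectation at least $\omega(T_2)-\omega(T_1)$. This variable is $1$-Lipschitz in $\mathbf G$, so Gaussian concentration gives, for $y>0$,
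\begin{equation}\label{gordon}
P\Big(\min_{u\in T_1}\max_{v\in T_2}v\cdot\mathbf Gu\le\omega(T_2)-\omega(T_1)-y\Big)\le e^{-y^2/2}.
\end{equation}

The unit sphere of $\R^k$ has width $\sqrt k+O(1)$. Let $T_k^+$ be the set of positive semidefinite $k\times k$ matrices of Frobenius norm one. Let $G$ be standard normal in the space of symmetric $k\times k$ matrices, and let $G_+$ be its positive part. Then $|G_+|=(\max_{B\in T_k^+}G:B)_+$, and $E|G_+|^2=k(k+1)/4$ by symmetry. The maximum is $1$-Lipschitz in $G$, so it has variance at most one. As in \cite{ALMT}, it follows that $\omega(T_k^+)=k/2+O(1)$.

The covariance function of $r_j$ is $\kappa(x\cdot x')$, where $\kappa(z)=1+z+\dots+z^\ell$. For $u,v,u',v'$ orthogonal to $x$,
\[
E\{\partial_u\partial_vr_j(x)\,\partial_{u'}\partial_{v'}r_j(x)\}=\kappa''(|x|^2)\{(u\cdot u')(v\cdot v')+(u\cdot v')(v\cdot u')\}.
\]
On any subspace of $x^\perp$, the Hessians $\nabla^2r_j(x)$ are therefore independent standard normal symmetric matrices multiplied by $\{2\kappa''(|x|^2)\}^{1/2}\ge2$.

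(i) Consider pairs $(x,\Pi)$, where $x\in D$ and $\Pi$ is an orthogonal projection of rank $d-3$ with $\Pi x=0$. Put
\[
Z(x,\Pi)=\min_{|\lambda|=1}\big|\big(\Pi\,\nabla^2(\lambda\cdot r)(x)\,\Pi\big)_+\big| .
\]
Apply (\ref{gordon}) with $T_1$ the unit sphere of $\R^m$ and $T_2=T_{d-3}^+$. Since $\sqrt m\le(1/2-\epsilon)d$, for each pair and large $d$ we get $P(Z(x,\Pi)\le2)\le e^{-\epsilon^2d^2/8}$.

With probability tending to one, all the coefficients are at most $d$ in absolute value. On this event $Z$ is Lipschitz with constant $d^{C}$, where $C$ depends only on $\ell$. A pair is determined by $x$ and three unit vectors, so the set of pairs has a $d^{-C}$-net with $e^{O(d\log d)}$ elements. By the union bound, with probability tending to one, $Z\ge1$ at every pair.

If some $\nabla^2(\lambda\cdot r)(x)$ with $\lambda\ne0$ had at most two positive eigenvalues, it would be negative semidefinite on a subspace of $x^\perp$ of dimension $d-3$. Then $Z$ would vanish at the corresponding pair. So the hypothesis of Theorem \ref{global} holds.

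(ii) The gradients and the Hessians at $0$ are independent. Condition on the gradients, and choose $m-d$ orthonormal vectors $\lambda$ with $\nabla(\lambda\cdot r)(0)=0$. The corresponding Hessians are $2G_1,\dots,2G_{m-d}$, where the $G_i$ are independent and standard normal in $\Sym$. Apply (\ref{gordon}) with $T_1=T_d^+$ and $T_2$ the unit sphere of $\R^{m-d}$. Here $\omega(T_2)-\omega(T_1)\ge cd$ for large $d$. With probability tending to one, no nonzero positive semidefinite matrix is then orthogonal to all the $G_i$. By (S), their span contains a positive definite matrix, which means that $0$ is extremal.
\end{proof}

\end{document}
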